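\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Descents in a growing random permutation]{Sharp envelope and possible pathwise limits for the number of descents in a growing random permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bercu, Bonnefont and Richou proved pathwise limit theorems for the number of descents under one particular way of growing a uniform permutation. We determine how far these theorems extend to all growth processes, that is, sequences of uniform permutations in which each term arises from the previous one by inserting an entry. A positive nondecreasing sequence $(\varphi_n)$ eventually bounds the standardized number of descents almost surely, for every growth process, if and only if $\sum n^{-1/2}\exp(-\varphi_n^2/2)<\infty$. Moreover, a growth process can follow any sequence of standard normal variables along times spaced by at least $\sqrt n(\log n)^{12}$. In particular, the central limit theorem can hold almost surely. We deduce all possible constants in the law of the iterated logarithm, all possible limit laws in the quadratic strong law, and all possible continuous functional limits.
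\end{abstract}

\maketitle

\section{Introduction}

Let $\pi_n$ be uniformly distributed on the set $\cS_n$ of permutations of $\{1,\ldots,n\}$, and let $D_n$ be its number of descents, that is, of indices $k$ with $\pi_n(k)>\pi_n(k+1)$. For $n\geq2$, it has mean $(n-1)/2$ and variance $(n+1)/12$, and
\begin{equation}\label{DEFT}
T_n=\sqrt{\frac{12}{n}}\Big(D_n-\frac{n-1}{2}\Big)
\end{equation}
is asymptotically standard normal. Indeed, Tanny \cite{Tanny} showed that $D_n$ is distributed as the integer part of a sum of $n$ independent uniform variables on $[0,1]$. Bercu, Bonnefont and Richou \cite{BBR} obtained a concentration inequality and sharp large deviations for $D_n$, and the latter were expanded to any order in \cite{BBFR2}.

These results involve one value of $n$ at a time, whereas pathwise results require a joint construction of the permutations. In \cite{BBR}, the value $n+1$ is inserted in $\pi_n$ at a uniform position. For this construction, Propositions 2.1 and 2.2 of \cite{BBR} provide a functional central limit theorem, together with the law of the iterated logarithm and the quadratic strong law
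\begin{equation}\label{KNOWN}
\limsup_{n\to\infty}\frac{\pm T_n}{\sqrt{2\log\log n}}=1,
\qquad
\lim_{n\to\infty}\frac{12}{\log n}\sum_{k=1}^n\Big(\frac{D_k}{k}-\frac12\Big)^2=1
\qquad\text{a.s.}
\end{equation}
The same holds when both the position and the value of the new entry are uniform \cite{BBFR1}. On the other hand, Remark 3.2 of \cite{BBR} deduces from the tail bounds that $D_n/n\to1/2$ almost surely, whatever the construction.

Our purpose is to find out how far this remark can be improved. Independent permutations violate the law of the iterated logarithm for a trivial reason, as in the law of the single logarithm for arrays \cite{HW}. We therefore require the permutation to grow by one entry at each step. This requirement forces $(D_n,D_{n+1})$ to have exactly the same distribution as in \cite{BBR}. Nevertheless, we prove that
\begin{equation}\label{RATE}
\limsup_{n\to\infty}\Big(\frac{n}{\log n}\Big)^{1/2}\Big|\frac{D_n}{n}-\frac12\Big|\leq\frac1{\sqrt{12}}\qquad\text{a.s.}
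\end{equation}
is the best bound of this form valid for all such constructions, and we give the exact integral test. At the other extreme, we construct a growing permutation for which $T_n$ converges almost surely. This is a special case of a theorem which allows us to prescribe the path of $(T_n)$.

To our knowledge, earlier pathwise results on descents all concern a specific construction. Besides \cite{BBR,BBFR1}, they include the theorems on Friedman's urn in \cite{Freedman,Gouet}. The same is true of the law of fractional logarithms for the longest increasing subsequence \cite{BBBK}. Our question is close in spirit to the search for fake Brownian motions, see \cite{BLPS} and the references therein, with a combinatorial constraint in place of the martingale property. We borrow the valley hopping of Foata and Strehl \cite{FS}, in the form used in \cite{Branden}, the persistent walks of Diaconis, Holmes and Neal \cite{DHN}, and Tusn\'ady's quantile coupling \cite{BM}. The main difficulty is to steer the number of descents while keeping every $\pi_n$ exactly uniform.

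Section \ref{S-GP} introduces growth processes, and Section \ref{S-MR} states our results. Section \ref{S-LEM} contains four lemmas, from which the results are derived in Sections \ref{S-TEST} to \ref{S-COR}.

\section{Growth processes}\label{S-GP}

The \emph{pattern} of a word made of $n$ distinct real numbers is the element of $\cS_n$ with the same relative order. A \emph{growth process} is a sequence $(\pi_n)_{n\geq1}$, defined on one probability space, such that each $\pi_n$ is uniform on $\cS_n$ and is the pattern of a word obtained by deleting one entry of $\pi_{n+1}$. The constructions of \cite{BBR,BBFR1} are growth processes.

For a word $w=w_1\cdots w_n$, set
$$
\Delta(w)=\sum_{i=1}^{n-1}\sgn(w_i-w_{i+1}).
$$
We write $\Delta_n=\Delta(\pi_n)=2D_n-(n-1)$ and $\Delta_0=0$, so that $T_n=\sqrt{3/n}\,\Delta_n$. Deleting a letter removes zero or one descent. Hence every growth process satisfies $|\Delta_{n+1}-\Delta_n|=1$ for $n\geq1$, and
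\begin{equation}\label{FLUX}
\dP(D_n=d,\ D_{n+1}=d+1)=\dP(D_{n+1}>d)-\dP(D_n>d).
\end{equation}
The right-hand side does not depend on the construction. Consequently, as in \cite{BBR},
$$
\dP(D_{n+1}=D_n+1\,|\,D_n)=\frac{n-D_n}{n+1}.
$$
Thus \eqref{KNOWN} holds whenever $(D_n)$ is a Markov chain, and only the Markov property is given up here.

We shall often use the following version of Stanley's proof \cite{Stanley} of Tanny's identity. Call \emph{uniform word} an infinite sequence $x_1x_2\cdots$ of independent uniform variables on $[0,1]$. Put $\zeta_1=2x_1-1$ and
$$
\zeta_{i+1}=1-2\big((x_i-x_{i+1})\bmod 1\big)=\sgn(x_i-x_{i+1})-2(x_i-x_{i+1}).
$$
Each $\zeta_i$ is uniform on $[-1,1]$ and independent of $x_1,\ldots,x_{i-1}$, and
\begin{equation}\label{WALK}
\Delta(x_1\cdots x_n)=S_n-(2x_n-1),\qquad S_n=\zeta_1+\cdots+\zeta_n.
\end{equation}
In particular, Hoeffding's inequality gives, for all $u>0$,
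\begin{equation}\label{HOEF}
\dP(|\Delta_n|\geq u+1)\leq2\exp(-u^2/(2n)).
\end{equation}

\section{Main results}\label{S-MR}

\subsection{The sharp envelope}
We begin with an integral test for the whole class of growth processes.

\begin{thm}\label{T-TEST}
For a positive nondecreasing sequence $\varphi=(\varphi_n)$, let
$$
J(\varphi)=\sum_{n=1}^\infty\frac1{\sqrt n}\exp\Big(-\frac{\varphi_n^2}{2}\Big).
$$
\begin{enumerate}
\item[(i)] If $J(\varphi)<\infty$, then for every growth process, almost surely $|T_n|<\varphi_n$ for all large $n$.
\item[(ii)] There is one growth process such that, for each $\varphi$ with $J(\varphi)=\infty$, almost surely $T_n\geq\varphi_n$ infinitely often and $T_n\leq-\varphi_n$ infinitely often. Moreover, for each $n$, the pair $(\pi_n,\pi_{n+1})$ has the law obtained by deleting an independent uniformly chosen entry of a uniform element of $\cS_{n+1}$.
\end{enumerate}
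\end{thm}

Taking $\varphi_n^2=\log n+a\log\log n$ for $n\geq3$, we find that every growth process satisfies \eqref{RATE} and, more precisely,
\begin{equation}\label{SECOND}
\limsup_{n\to\infty}\frac{T_n^2-\log n}{\log\log n}\leq2\qquad\text{a.s.}
\end{equation}
The process in (ii) achieves equality in \eqref{RATE} and \eqref{SECOND}, although each of its steps, taken alone, is distributed as in \cite{BBFR1}.

\subsection{Prescribing the path}
Our second result shows that, at time scales slightly larger than $\sqrt n$, asymptotic normality is the only constraint on $(T_n)$. We write $[a,b]$ for the interval with endpoints $a$ and $b$, in either order.

\begin{thm}\label{T-PATH}
Let $(n_k)$ be an increasing sequence of positive integers such that, for all large $k$,
\begin{equation}\label{GAP}
n_{k+1}-n_k\geq\sqrt{n_k}\,(\log n_k)^{12}.
\end{equation}
Let $(Z_k)$ be standard normal variables with an arbitrary joint distribution. Then one can define $(Z_k)$ and a growth process on the same probability space so that, almost surely,
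$$
\lim_{k\to\infty}(T_{n_k}-Z_k)=0
\qquad\text{and}\qquad
\lim_{k\to\infty}\ \max_{n_k\leq n\leq n_{k+1}}\dist\big(T_n,[Z_k,Z_{k+1}]\big)=0.
$$
\end{thm}

\begin{rem}
Condition \eqref{GAP} is optimal up to the logarithmic factor, whose exponent we have not optimized. Indeed, if $n_{k+1}-n_k=O(\sqrt{n_k})$, then $|\Delta_{n+1}-\Delta_n|=1$ implies that $T_{n_{k+1}}-T_{n_k}$ is bounded. The conclusion then fails for independent $Z_k$.
\end{rem}

\subsection{Consequences for the standard limit theorems}
We can now describe what may replace each of the pathwise theorems of \cite{BBR}.

\begin{cor}\label{C-ALL}
Let $Z$ denote a standard normal variable.
\begin{enumerate}
\item[(a)] There is a growth process for which $T_n$ converges almost surely to a standard normal variable.
\item[(b)] For every $\gamma\in[0,\infty]$, there is a growth process such that
$$
\limsup_{n\to\infty}\frac{T_n}{\sqrt{2\log\log n}}=-\liminf_{n\to\infty}\frac{T_n}{\sqrt{2\log\log n}}=\gamma\qquad\text{a.s.}
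$$
\item[(c)] A real random variable $A$ has the law of the almost sure limit of
$$
\frac{12}{\log n}\sum_{k=1}^n\Big(\frac{D_k}{k}-\frac12\Big)^2
$$
for some growth process if and only if $A$ is integrable and $\dE[f(A)]\leq\dE[f(Z^2)]$ for all convex functions $f$.
\item[(d)] A continuous process $(B_t)_{t\geq0}$ is the limit in distribution of $(\sqrt{3/n}\,\Delta_{\lfloor nt\rfloor})_{t\geq0}$ in the Skorokhod space for some growth process if and only if $B_1$ is standard normal and $(B_{at}/\sqrt a)_{t\geq0}$ has the law of $B$ for every $a>0$.
\end{enumerate}
\end{cor}

The construction of \cite{BBR} corresponds to $\gamma=1$, to $A=1$, and to the centered Gaussian process with $\dE[B_sB_t]=s^2/t$ for $0<s\leq t$.

\section{Four keystone lemmas}\label{S-LEM}

From now on, $c$ and $C$ are positive constants whose values may change from line to line, and $\Phi$ is the standard normal distribution function.

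\begin{lem}\label{L-LOCAL}
For all $n\geq1$ and all integers $h$,
$$
\dP(\Delta_n=h)\leq \frac{C}{\sqrt n}\exp\Big(-\frac{3h^2}{2n}\Big).
$$
\end{lem}

\begin{proof}
We may assume that $|h|\leq n$. By \eqref{WALK}, the probability is at most $\dP(|S_n-h|\leq1)$. Let $t=3h/n\in[-3,3]$. Under the exponential tilt of parameter $t$, the sum $S_n$ has a log-concave density and a variance at least $cn$. A log-concave density with variance $v$ is bounded by $v^{-1/2}$, see \cite[Lemma 5.5]{LV}. Since $\dE[e^{t\zeta_1}]=\sinh(t)/t\leq e^{t^2/6}$, the original density of $S_n$ at $y$ is at most $Cn^{-1/2}\exp(nt^2/6-ty)$. It remains to integrate over $[h-1,h+1]$.
\end{proof}

Let $(\Sigma_m)$ be the simple symmetric random walk started at $0$, and let $p_m(s)=\dP(\Sigma_m=s)$. A \emph{fake walk} is a process $(W_m)$ with steps $\pm1$ such that each $W_m$ has law $p_m$.

Let $F$ be a set of size $M$, and let $\rho:\{1,\ldots,M\}\to F$ be a uniform bijection, independent of a fake walk $(W_m)_{0\leq m\leq M}$. Define $\eta^m\in\{-1,0,1\}^F$ by
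\begin{equation}\label{ETA}
\eta^m_{\rho(i)}=W_i-W_{i-1}\quad\text{if } i\leq m,
\qquad
\eta^m_{\rho(i)}=0\quad\text{if } i>m.
\end{equation}

\begin{lem}\label{L-LIFT}
Given $W$, the vector $\eta^m$ is uniform among those with $m$ nonzero coordinates and sum $W_m$. For each $m<M$, the law of $(\eta^m,\eta^{m+1})$ is the same for all fake walks.
\end{lem}

\begin{proof}
The first claim follows from the uniformity of $\rho$. Given $W$ and $\eta^m$, the vector $\eta^{m+1}$ is obtained by replacing a uniformly chosen zero by $W_{m+1}-W_m$. So the law of the pair is determined by that of $(W_m,W_{m+1})$. This law is in turn determined by the marginals since, as in \eqref{FLUX}, for $s$ of the same parity as $m$,
$$
\dP(W_m=s,\ W_{m+1}=s+1)=\dP(W_{m+1}>s)-\dP(W_m>s).
$$
\end{proof}

The next lemma provides a fake walk which reaches high levels much more often than $(\Sigma_m)$.

\begin{lem}\label{L-ZIG}
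There is a fake walk $(W_m)_{m\geq0}$, called the zigzag walk, with the following properties. It has the same law as $-W$. Between two consecutive zeros, $|W|$ first increases and then decreases. Given $W_a=0$, its future is independent of its past. Finally, for all large $N$, if the integers $M$, $h$ and the even integer $a$ satisfy
$$
|M-N/3|\leq N^{3/4},\qquad \tfrac12N^{2/3}\leq M-a\leq3N^{2/3},\qquad 1\leq h\leq2\sqrt{N\log N},
$$
then
\begin{equation}\label{CROSS}
\dP\big(W_m=h\text{ for some }m\in[a,M]\ \big|\ W_a=0\big)\geq c\min\big(1,N^{1/6}e^{-h^2/(2M)}\big).
\end{equation}
\end{lem}

\begin{proof}
From $0$, the walk makes a fair step. After a step toward $0$, it keeps its direction until it hits $0$. If $|W_m|=s\geq1$ and the last step was away from $0$, it keeps its direction with probability $p_m(s)/p_{m-1}(s-1)$ and turns back otherwise. This ratio is at most $1$ because $p_{m-1}(s+1)\leq p_{m-1}(s-1)$.

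We claim that $\dP(W_m=s,\ W_{m+1}=s\pm1)=p_m(s)/2$ for all $s$ and both signs. This is clear for $m=0$. If it holds at time $m-1$, then $W_m$ has law $p_m$, and for $s\geq1$,
$$
\dP(W_m=s,\ W_{m+1}=s+1)=\frac{p_{m-1}(s-1)}{2}\cdot\frac{p_m(s)}{p_{m-1}(s-1)}=\frac{p_m(s)}2.
$$
The case $s\leq-1$ is symmetric and the case $s=0$ holds by definition. Hence $W$ is a fake walk.

The height $K$ of an excursion starting at time $z$ satisfies, by a telescoping product,
$$
\dP(K\geq h)=\frac{p_{z+h-1}(h-1)}{p_z(0)}.
$$
Since $\sum_{n\geq k}\binom nk2^{-n}=2$, its mean duration $2\dE[K]$ is at most $4/p_z(0)$, which is at most $C\sqrt N$ when $z\leq M$. Put $r=e^{-h^2/(2M)}$. For $a\leq z\leq M-h$, we have $z=M(1+O(N^{-1/3}))$ and $h^2/M=O(\log N)$. Stirling's formula then gives $\dP(K\geq h)=(1+o(1))r$, uniformly. Such an excursion therefore reaches $+h$, at time $z+h\leq M$, with probability at least $r/3$.

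Given $W_a=0$, let $a=\tau_1<\tau_2<\cdots$ be the successive zeros, and let $k=\lfloor c_1N^{1/6}\rfloor$. If $c_1$ is small, Markov's inequality applied to $\sum_{i<k}(\tau_{i+1}-\tau_i)\mathbf 1_{\{\tau_i\leq M\}}$ shows that $\tau_k\leq M-h$ with probability at least $1/2$. Let $p$ be the probability that some excursion starting in $[a,M-h]$ reaches $+h$. Decomposing according to the first such excursion, we get
$$
p\geq\frac{kr}{3}\Big(\frac12-p\Big).
$$
Hence $p\geq\min(1/4,kr/12)$, which implies \eqref{CROSS}.
\end{proof}

The last lemma will turn a slowly varying process with uniform marginals into a fake walk. For $0<v<1$, let
$$
Q_m(v)=\min\{s:\dP(\Sigma_m\leq s)\geq v\},\qquad \logit v=\log\frac{v}{1-v}.
$$
Tusn\'ady's inequality \cite{BM} states that, for all real $z$,
\begin{equation}\label{TUS}
|Q_m(\Phi(z))-z\sqrt m|\leq2+z^2/4.
\end{equation}

\begin{lem}\label{L-QUANT}
There is $c_0>0$ such that, for all $m\geq0$ and $0<v,v'<1$,
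$$
|\logit v-\logit v'|\leq\frac{c_0}{\sqrt{m+1}}
\quad\Longrightarrow\quad
|Q_{m+1}(v')-Q_m(v)|=1.
$$
\end{lem}

\begin{proof}
By log-concavity of the binomial coefficients, $\dP(\Sigma_m\geq z)/p_m(z)$ is nonincreasing on the support of $p_m$. Comparing with the central value and using symmetry, we obtain on this support
\begin{equation}\label{CHEEGER}
\min\big(\dP(\Sigma_m\leq z),\dP(\Sigma_m\geq z)\big)\leq C\sqrt{m+1}\,p_m(z).
\end{equation}
Let $s=Q_m(v)$, $u_-=\dP(\Sigma_m\leq s-2)$ and $u_+=\dP(\Sigma_m\leq s)$, so that $u_-<v\leq u_+$. The conclusion is equivalent to
$$
u_--\tfrac12p_m(s-2)<v'\leq u_++\tfrac12p_m(s+2).
$$
The right inequality is trivial if $s=m$. Otherwise, with $d=p_m(s+2)/2$, it follows from
$$
\logit(u_++d)-\logit u_+\geq\log\Big(1+\frac{d}{\min(u_+,1-u_+)}\Big)\geq\frac{c_0}{\sqrt{m+1}},
$$
where we used \eqref{CHEEGER} at $z=s+2$. The left inequality is proved in the same way with $z=s-2$.
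\end{proof}

\section{Proof of the integral test}\label{S-TEST}

\subsection{The convergent case}
Assume that $J(\varphi)<\infty$ and let $h_n=\varphi_n\sqrt{n/3}$, which is nondecreasing. If $\Delta_n<h_n$ and $\Delta_{n+1}\geq h_{n+1}$, then $\Delta_n$ is the unique integer $h$ with $h_n-1\leq h<h_n$. This requires $|h|\leq n$, and then $h_n^2\leq h^2+3n$. By Lemma \ref{L-LOCAL}, such an upcrossing has probability at most $Cn^{-1/2}e^{-\varphi_n^2/2}$. There are thus finitely many upcrossings almost surely.

Moreover $\varphi_n\to\infty$, so $\dP(\Delta_n\geq h_n)\to0$, and almost surely $\Delta_n<h_n$ infinitely often. Hence $\Delta_n<h_n$ for all large $n$. The same argument applies to $-\Delta_n$, which proves Theorem \ref{T-TEST}(i).

\subsection{Construction on one window}
Fix $j\geq2$, and let $N=j^3$, $N'=(j-1)^3$ and $q=N-N'$, so that $q\leq3N^{2/3}$ and $q\sim3N^{2/3}$. We start from a reference process. Let $\sigma$ be uniform on $\cS_N$, and let $v=(v_1,\ldots,v_q)$ be an independent uniform sequence of distinct values. For $N'\leq n\leq N$, let $\pi_n^0$ be the pattern of $\sigma$ after deletion of the values $v_1,\ldots,v_{N-n}$. The positions of these values are also uniform and independent of $\sigma$. So each pair $(\pi^0_n,\pi^0_{n+1})$ has the law required in (ii).

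Add a letter $0$ at both ends of $\sigma$. A value is \emph{free} if it has one larger and one smaller neighbor. The other letters, including the two zeros, form an alternating word, the \emph{skeleton}. Two consecutive letters of the skeleton form a \emph{slope}. Choosing a permutation with a given skeleton amounts to placing each free value $x$ on any slope that crosses the level $x$. These slopes are alternately rising and falling, and their number is even. We pair the first with the second, the third with the fourth, and so on. The place of $x$ is then described by a pair of slopes and by a sign $b_x$, equal to $1$ on the falling slope and to $-1$ on the rising one. Given the skeleton and the pairs, the signs are independent and fair. As there are equally many rising and falling slopes,
\begin{equation}\label{SIGNS}
\Delta(\sigma)=\Delta(0\sigma0)=\sum_{x\text{ free}}b_x.
\end{equation}

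Call a free value \emph{protected} if no endpoint of its two slopes appears in $v$. Let $F$ be the set of protected values and $M=|F|$. The \emph{environment} $\cE$ consists of the skeleton, the pairs, the signs of the unprotected free values, and the sequence $v$ in which each element of $F$ is replaced by a star. It determines $F$ and the number $m(n)$ of protected values still present at time $n$. Given $\cE$, the signs $(b_x)_{x\in F}$ are independent and fair, and the stars are filled by an independent uniform sequence of distinct elements of $F$.

Given $\cE$, we may thus generate $(\sigma,v)$ as follows. Take $\rho$ and $W$ as in \eqref{ETA}, with $W$ a simple random walk. Give the signs $\eta^M$ to the elements of $F$, and fill the stars by $\rho(M),\rho(M-1),\ldots$ in this order. The permutation at time $n$ is then a function of $\cE$ and $\eta^{m(n)}$.

We define $(\pi_n)_{N'\leq n\leq N}$ by the same recipe, taking for $W$ a zigzag walk independent of $(\cE,\rho)$. These permutations are still obtained by successive deletions. By Lemma \ref{L-LIFT}, $(\pi_n,\pi_{n+1})$ has the same law as $(\pi_n^0,\pi_{n+1}^0)$.

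A protected value lies inside a monotone run whose endpoints are never deleted. Removing it therefore subtracts its sign from $\Delta$, whatever other deletions have been made. Consequently, in both processes,
\begin{equation}\label{SPLIT}
\Delta_n=r_n+W_{m(n)},
\end{equation}
where $r_n$ is the value of $\Delta$ when all of $F$ is removed as well. It depends only on $\cE$.

\subsection{The environment is good}
Let $\tau$ be the first zero of $W$ at or after $m(N')$, and let $\Gamma_j$ be the event
$$
\Big|M-\frac N3\Big|\leq N^{3/4},\quad
M-m(N')\geq\frac q4,\quad
\max_{N'\leq n\leq N}|r_n|\leq N^{2/5},\quad
\tau\leq m(N')+N^{3/5}.
$$
We claim that $\dP(\Gamma_j)\to1$. The first three conditions only involve $\cE$, so we may check them in the reference process.

Each interior position of $\sigma$ carries a free value with probability $1/3$, and these events are $2$-dependent. So the number of free values has mean $N/3+O(1)$ and variance $O(N)$. The mean number of unprotected free values is at most $4q$, which gives the first condition. The number of free $v_i$ is $(1/3+o(1))q$ in probability, while the mean number of unprotected free $v_i$ is $O(q^2/N)=o(q)$. This gives the second.

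By \eqref{SIGNS}, $r_N$ is the sum of the unprotected signs, so that $\dE[r_N^2]\leq4q=o(N^{4/5})$. In the reference process,
$$
r_N-r_n=\big(\Delta(\sigma)-\Delta(\pi_n^0)\big)-\big(W_M-W_{m(n)}\big).
$$
Given $\cE$, the last term is a sum of at most $q$ independent signs. For the first term, write $\sigma$ as the pattern of independent uniform variables and condition on the deleted positions. It is a centered function of at most $3q$ variables, and changing one of them changes it by at most $8$. The bounded differences inequality yields
$$
\dP\big(|r_N-r_n|>\tfrac12N^{2/5}\big)\leq C\exp(-cN^{2/15}).
$$
A union bound gives the third condition.

Finally, let $d=\lfloor N^{3/5}\rfloor$. If the zigzag walk has no zero in $[m(N'),m(N')+d]$, then $|W|$ reaches $d/2$ in this interval. Since $W_m$ has law $p_m$, this has probability at most $C d\exp(-cN^{1/5})$. The claim follows.

\subsection{The divergent case}
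Sample the windows successively, drawing $(\cE,\rho,W)$ for window $j$ from its conditional law given the permutation $\pi_{N'}$ already produced. This defines a growth process which does not depend on $\varphi$.

Let $\cG_j$ be generated by the earlier windows and by $\cE$, $\rho$ and $(W_m)_{m\leq\tau}$ in window $j$. These last variables determine $\pi_{N'}$. Hence, given $\cG_j$, the walk continues as a zigzag walk from its zero at time $\tau$.

Assume that $J(\varphi)=\infty$. Let $\alpha_j=\min(1,\sqrt j\,e^{-\varphi_N^2/2})$ if $\varphi_N\leq2\sqrt{\log N}$, and $\alpha_j=0$ otherwise. By monotonicity, the terms of $J(\varphi)$ with $j^3\leq n<(j+1)^3$ add up to at most $C\sqrt j\,e^{-\varphi_N^2/2}$. The indices with $\varphi_N>2\sqrt{\log N}$ contribute a finite amount, so $\sum\alpha_j=\infty$.

Let $A_j\in\cG_{j+1}$ be the event that $T_n\geq\varphi_n$ for some $n\in[N',N]$. Suppose that $\alpha_j>0$ and that $\Gamma_j$ holds, and put $h=\lceil\varphi_N\sqrt{N/3}+N^{2/5}\rceil$. As $m(n)$ takes every integer value between $m(N')$ and $M$, \eqref{SPLIT} shows that $A_j$ occurs if $W$ reaches $h$ during $[\tau,M]$. Moreover $h^2/(2M)=\varphi_N^2/2+o(1)$. Lemma \ref{L-ZIG} thus gives, for all large $j$,
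$$
\dP(A_j\,|\,\cG_j)\geq c\,\alpha_j\mathbf 1_{\Gamma_j}.
$$
If the event $B=\{\sum\alpha_j\mathbf 1_{\Gamma_j}\leq K\}$ had positive probability for some $K$, we would have
$$
K\geq\sum_j\alpha_j\big(\dP(B)-\dP(\Gamma_j^c)\big)_+=\infty.
$$
So $\sum\dP(A_j\,|\,\cG_j)=\infty$ almost surely, and L\'evy's conditional Borel--Cantelli lemma shows that $A_j$ occurs infinitely often. The same argument with $-h$ completes the proof of Theorem \ref{T-TEST}. \qed

\section{Proof of the prescription of the path}\label{S-PATH}

The remainder in \eqref{SPLIT} is negligible only on short windows. To control $T_n$ on a whole dyadic window, we shall attach the signs to long blocks of letters.

\subsection{Interpolation of the target}
We may ignore finitely many $k$, and so assume that $n_1$ is large and that \eqref{GAP} always holds. If $n_{k+1}>4n_k$, we add the time $2n_k$ and attach the variable $Z_k$ to it. Repeating this, we may also assume that $n_{k+1}\leq4n_k$.

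Let $\theta$ be an independent uniform variable on $[0,1]$, and let $H=(\theta,(Z_k))$. Let $\widehat Z_k$ be the point of $[-\log n_k,\log n_k]$ nearest to $Z_k$. For $n_k\leq n\leq n_{k+1}$, put $\kappa=1/\log n_k$ and
$$
Y_n=(1-a)\widehat Z_k+a\widehat Z_{k+1},
$$
where $a$ is the point of $[0,1]$ nearest to
$$
\frac1\kappa\Big(\frac{n-n_k}{n_{k+1}-n_k}-(1-\kappa)\theta\Big).
$$
Then $Y_n$ is a function of $H$, and $Y_{n_k}=\widehat Z_k$. Almost surely $\widehat Z_k=Z_k$ for all large $k$. It is therefore enough to couple $H$ with a growth process so that $T_n-Y_n\to0$ almost surely.

By \eqref{GAP}, we have the deterministic bounds
\begin{equation}\label{LIPY}
|Y_n|\leq C\log n,\qquad |Y_{n+1}-Y_n|\leq\frac{C}{\sqrt n\,(\log n)^{10}}.
\end{equation}
The event $0<a<1$ has probability at most $C/\log n$. Given $a$, each tail of $(1-a)Z_k+aZ_{k+1}$ is at most twice the normal one, and it equals the normal one if $a\in\{0,1\}$. The truncation has an effect with probability $O(n^{-3})$. Since $\min(\Phi,1-\Phi)\leq C\Phi'$, we deduce that for all $z$,
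\begin{equation}\label{LAWY}
|\dP(Y_n\leq z)-\Phi(z)|\leq\frac{C\Phi'(z)}{\log n}+\frac C{n^3}.
\end{equation}

\subsection{Smoothing}
Let $\Lambda$ be independent of $H$, with logistic distribution function $\lambda(x)=1/(1+e^{-x})$. Set
$$
y_n=Y_n(\log n)^2,\qquad X_n=y_n+\Lambda,\qquad V_n=F_n(X_n),\qquad G_n=\Phi^{-1}(V_n),
$$
where $F_n(x)=\dE[\lambda(x-y_n)]$ is the distribution function of $X_n$. Thus $V_n$ is exactly uniform and $G_n$ is standard normal.

As $\lambda'=\lambda(1-\lambda)$, Jensen's inequality gives $F_n'\leq F_n(1-F_n)$, so $\logit F_n$ is $1$-Lipschitz. By \eqref{LIPY}, we always have $|y_{n+1}-y_n|\leq\delta$ with $\delta=Cn^{-1/2}(\log n)^{-8}$. Hence $F_n(x-\delta)\leq F_{n+1}(x)\leq F_n(x+\delta)$, and
\begin{equation}\label{LIPV}
|\logit V_{n+1}-\logit V_n|\leq2\delta\leq\frac{C}{\sqrt n\,(\log n)^8}.
\end{equation}

For $|z|\leq2\sqrt{\log n}$, we have $\Phi'(z)\geq cn^{-2}$, and $\Phi'$ varies by a factor $1+o(1)$ within distance $O(1/\log n)$ of $z$. Since $\dP(|\Lambda|>3\log n)\leq2n^{-3}$, it follows from \eqref{LAWY} that
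$$
\big|F_n(z(\log n)^2)-\Phi(z)\big|\leq\frac{C\Phi'(z)}{\log n},
\qquad\text{whence}\qquad
\big|\Phi^{-1}\big(F_n(z(\log n)^2)\big)-z\big|\leq\frac C{\log n}.
$$
We apply this at $z=Y_n+\Lambda/(\log n)^2$. As $|Y_n|\leq\max(|Z_k|,|Z_{k+1}|)$ exceeds $\sqrt{3\log n}$ with probability at most $4n^{-3/2}$, we get
\begin{equation}\label{GY}
\dP\big(|G_n-Y_n|>C/\log n\big)\leq Cn^{-3/2}.
\end{equation}

\subsection{Construction on one dyadic window}
Let $j$ be large, $N=2^j$ and $R=j^7$. The first \emph{block} of a uniform word is its shortest prefix $w$ with $|\Delta(w)|=R$. Its length $\ell$ is a stopping time.

In the notation of \eqref{WALK}, we have $|S_k|\leq R$ for $k<\ell$, and $R-1\leq|S_\ell|\leq R+1$. From any starting point, the walk $(S_k)$ leaves $[-R,R]$ in mean time at most $3(R+1)^2$. Markov's inequality and Wald's identity therefore give
\begin{equation}\label{LENGTH}
\dP\big(\ell>6k(R+1)^2\big)\leq2^{-k},\qquad \mu:=\dE[\ell]=3R^2\big(1+O(1/R)\big).
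\end{equation}
By the strong Markov property, a fixed number of independent blocks followed by an independent uniform word form a uniform word.

The \emph{sign} of a block $w$ is $\Delta(w)/R$. The map $x\mapsto1-x$, applied to all letters, preserves the law of a block and reverses its sign. The \emph{shape} of $w$ is whichever of $w$ and its image has sign $1$. The sign is fair and independent of the shape, and the shape determines the length.

Let $M=\lfloor N/\mu\rfloor$ and $F=\{1,\ldots,M\}$. Take $M$ shapes, of lengths $\ell_1,\ldots,\ell_M$, a uniform word $\xi$, a uniform bijection $\rho$ and a fake walk $W$, all independent. With $\eta^m$ as in \eqref{ETA}, let $w^m$ be the following infinite word. For each $f$ with $\eta^m_f\neq0$, in increasing order, write the block with the $f$-th shape and the sign $\eta^m_f$. Then append $\xi$. By Lemma \ref{L-LIFT}, $w^m$ is a uniform word. The signs of its first $m$ blocks add up to $W_m$.

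Starting from $w^M$, pass from $w^m$ to $w^{m-1}$ by deleting the letters of block $\rho(m)$ one at a time, from left to right. Let $x^{(n)}$ be the word reached after $N-n$ deletions, or $\xi$ if the blocks run out earlier. The word $w^m$ is reached at time
$$
t_m=N-\sum_{i>m}\ell_{\rho(i)}.
$$
For $N/2\leq n\leq N$, let $\pi_n$ be the pattern of the first $n$ letters of $x^{(n)}$. Then $\pi_{n-1}$ arises from $\pi_n$ by one deletion. If the letter deleted from $x^{(n)}$ lies beyond position $n$, it is the last entry of $\pi_n$ that disappears.

Let us check that $x^{(n)}$ is a uniform word, so that $\pi_n$ is uniform. The event $\{t_{m-1}<n\leq t_m\}$, and the value of $x^{(n)}$ on it, are functions of the shapes, $\xi$ and $(\eta^{m-1},\eta^m)$. The event $\{n\leq t_0\}$ depends only on the shapes, and there $x^{(n)}=\xi$. By Lemma \ref{L-LIFT}, we may thus assume that $W$ is a simple random walk. The signed blocks are then independent copies of a block, independent of $\rho$.

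Condition on $\rho$ and on the blocks $\rho(i)$ with $i>m$, which fixes $t_m$. The part $u$ of $w^m$ starting at block $\rho(m)$ is a uniform word, independent of the blocks on its left. If $t_m\geq n$, the event $t_{m-1}<n$ is decided by the first $t_m-n$ letters of $u$, which are precisely the letters deleted. On this event, $x^{(n)}$ consists of independent blocks followed by an independent uniform word, as required.

\subsection{Choice of the fake walk}
Put $L=j^8\sqrt N$ and $m_0=\lceil(N/2+L)/\mu\rceil$. Let $\nu_m=N/2$ for $m\leq m_0$. For $m_0\leq m\leq M$, let $\nu_m$ be the integer part of the affine function equal to $N/2$ at $m_0$ and to $N$ at $M$. Then $0\leq\nu_{m+1}-\nu_m\leq2\mu$, and $|\nu_m-m\mu|\leq2L$ for $m\geq m_0$. With $(H,\Lambda)$ independent of the shapes, $\xi$ and $\rho$, we choose
$$
W_m=Q_m(V_{\nu_m}).
$$
By \eqref{LIPV}, consecutive values of $\logit V_{\nu_m}$ differ by $O(j^6N^{-1/2})$, whereas $M^{-1/2}\geq j^7N^{-1/2}$. Lemma \ref{L-QUANT} shows that $W$ is a fake walk for all large $j$.

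Outside an event of probability $O(e^{-cj^2})$, the following hold for all $m\leq M$ and $N/2\leq n\leq N$.
\begin{enumerate}
\item All the lengths $\ell_f$ are at most $j^{16}$, and $|G_n|\leq j$.
\item Both $t_m$ and $s_m=\sum_{i\leq m}\ell_{\rho(i)}$ lie within $L$ of $m\mu$.
\item The $m-1$ junctions between the first $m$ blocks of $w^m$ contribute at most $j\sqrt M$ to $\Delta$, in absolute value.
\item Each string of at most $3L$ consecutive letters among the first $2N$ letters of $w^m$ has $|\Delta|\leq j\sqrt L$.
\end{enumerate}
Indeed, (1) follows from \eqref{LENGTH} and the normal tail. Property (2) follows from \eqref{LENGTH} and Bernstein's inequality, as $L^2/(MR^4)\geq cj^2$. In (3), the junction terms are signs, centered by the symmetry $x\mapsto1-x$. Those of even index are independent, as are those of odd index, so Hoeffding's inequality applies. Property (4) follows from \eqref{HOEF}. The union bounds involve only $O(N^3)$ events.

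Assume (1)--(4), fix $n$, and let $m$ satisfy $t_{m-1}<n\leq t_m$. Then $|n-m\mu|\leq2L$ and $|n-\nu_m|\leq4L$. The first $n$ letters of $x^{(n)}$ arise from the first $t_m$ letters of $w^m$ by at most $j^{16}$ deletions. Replacing $t_m$ by $s_m$ changes $\Delta$ by at most $j\sqrt L$. The first $s_m$ letters are exactly the first $m$ blocks. Hence
$$
|\Delta_n-RW_m|\leq j^{16}+j\sqrt L+j\sqrt M\leq Cj^{-6}\sqrt N.
$$
By \eqref{LENGTH}, $R\sqrt m=\sqrt{n/3}\,(1+O(j^{-7}))$. Together with \eqref{TUS}, this yields
\begin{equation}\label{TG}
|T_n-G_{\nu_m}|\leq Cj^{-6}.
\end{equation}
Note that $\nu_m=n$ at both ends of the window: $m=M$ for $n=N$, and $m\leq m_0$ for $n=N/2$ because $t_{m_0}\geq N/2$. For general $n$, \eqref{LIPY} gives $|Y_{\nu_m}-Y_n|\leq Cj^{-2}$. Summing \eqref{GY} over the window, we conclude that
\begin{equation}\label{TRACK}
\dP\Big(\max_{N/2\leq n\leq N}|T_n-Y_n|>\frac Cj\Big)\leq\frac C{\sqrt N}.
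\end{equation}

\subsection{Gluing the windows}
Each window comes with its own copy of $H$. We now couple two consecutive windows so that their permutations agree at the common time $n=2^j$, and their copies of $H$ agree with high probability.

The conditional law of $H$ given $X_n=x$ is
$$
K_x(dh)=\frac{\lambda'(x-y_n(h))}{F_n'(x)}\,\dP(H\in dh).
$$
As $\log\lambda'$ is $1$-Lipschitz, $K_x\geq e^{-2|x-x'|}K_{x'}$. So the total variation distance between $K_x$ and $K_{x'}$ is at most $2|x-x'|$.

Write $(\pi,X,H)$ for $(\pi_n,X_n,H)$ in the window that ends at $n$. By Lemma \ref{L-LIFT}, the law of $\pi$ given $(H,\Lambda)$ depends only on $W_M$, which is a function of $X$. Therefore $H$ has law $K_X$ given $(\pi,X)$.

Write $(\pi',X',H')$ for the same triple in the window that starts at $n$, and let $E=\{t_{m_0}\geq n\}$ in that window. This event depends only on the shapes and $\rho$, and $\dP(E^c)=O(e^{-cj^2})$. On $E$, the permutation $\pi'$ is determined by the shapes, $\xi$, $\rho$ and $W_0,\ldots,W_{m_0}$, and these values of $W$ are functions of $X'$. Therefore, on $E$, the variable $H'$ has law $K_{X'}$ given $(\pi',X',\mathbf 1_E)$.

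Both permutations are uniform, so we can couple $(\pi,X)$ and $(\pi',X',\mathbf 1_E)$ with $\pi=\pi'$. We then draw $(H,H')$ from a maximal coupling of their conditional laws, and complete each window according to its own conditional law.

We apply \eqref{TG} at time $n$ in both windows. Together with \eqref{LIPY}, it provides an event $\Gamma$ of probability $1-O(e^{-cj^2})$ on which
$$
|F_n(X)-F_n(X')|\leq Cj^{-6},\qquad |X|+|X'|\leq Cj^3.
$$
If $\Gamma$ holds and $x\in[X,X']$, then the uniform variable $F_n(X)$ lies within $Cj^{-6}$ of $F_n(x)$. It follows that
$$
\dE\big[|X-X'|\mathbf 1_\Gamma\big]=\int_{|x|\leq Cj^3}\dP\big(\Gamma,\ x\in[X,X']\big)\,dx\leq Cj^{-3},
$$
and hence $\dP(H\neq H')\leq Cj^{-3}$.

We chain these couplings for all $j\geq j_0$, and define the finitely many missing permutations by deleting last entries. This gives a growth process. By the Borel--Cantelli lemma, the copies of $H$ are almost surely all equal from some window on, and their final value has the law of $H$. By \eqref{TRACK} and the same lemma, $T_n-Y_n\to0$ almost surely for this final value. Theorem \ref{T-PATH} is proved. \qed

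\section{Proof of the consequences}\label{S-COR}

\begin{proof}[Proof of Corollary \ref{C-ALL}(a) and (b)]
For (a), apply Theorem \ref{T-PATH} with $n_k=k^3$ and $Z_k=Z$ for all $k$. This also gives $\gamma=0$ in (b), while Theorem \ref{T-TEST}(ii) gives $\gamma=\infty$.

For $0<\gamma<\infty$, take independent $Z_k$ and $n_k=\lceil\exp(k^{1/\gamma^2})\rceil$ for large $k$, which satisfies \eqref{GAP}. We have $\log\log n\sim\gamma^{-2}\log k$ on $[n_k,n_{k+1}]$. The result follows since $\limsup\pm Z_k/\sqrt{2\log k}=1$ almost surely.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-ALL}(c)]
We have $12(D_k/k-1/2)^2=(T_k-\sqrt{3/k})^2/k$, and $\sum k^{-3/2}|T_k|$ has finite mean. So it is equivalent to study the averages
$$
A_n=\Big(\sum_{k=1}^n\frac1k\Big)^{-1}\sum_{k=1}^n\frac{T_k^2}{k}.
$$
Suppose that $A_n\to A$ almost surely. By \eqref{HOEF}, the sequences $(T_k^2)$ and $(A_n)$ are bounded in $L^2$. For $f$ convex and Lipschitz, we thus have $\dE[f(A_n)]\to\dE[f(A)]$ and $\dE[f(T_k^2)]\to\dE[f(Z^2)]$. Jensen's inequality gives $\dE[f(A)]\leq\dE[f(Z^2)]$. This extends to all convex $f$ by monotone approximation.

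Conversely, under this convex ordering, Strassen's theorem \cite{Strassen} provides a coupling with $\dE[Z^2|A]=A$. Let $(Z_i')$ be conditionally independent copies of $Z$ given $A$. Apply Theorem \ref{T-PATH}, prescribing the value $Z_i'$ at both times $2^i$ and $2^{i+1}-\lceil2^{2i/3}\rceil$ for large $i$. Almost surely,
$$
\sum_{2^i\leq k<2^{i+1}}\frac{T_k^2}{k}=(Z_i')^2\log2+o\big(1+(Z_i')^2+(Z_{i+1}')^2\big).
$$
The strong law of large numbers, applied conditionally on $A$, gives $A_n\to A$ along $n=2^i-1$. The full convergence follows because the summands are nonnegative.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-ALL}(d)]
Let $B^n_t=\sqrt{3/n}\,\Delta_{\lfloor nt\rfloor}$, and suppose that $B^n$ converges to a continuous process $B$. Then $B_1$ is standard normal. The identity $B^{an}_t=B^n_{at}/\sqrt a$ gives the scaling property for integer $a$, hence for rational $a$, and for all $a>0$ by continuity.

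Conversely, apply Theorem \ref{T-PATH} with $n_k=k^3$ and $Z_k=B_{n_k}/\sqrt{n_k}$, and enlarge the space so that it carries $B$. For $n_k\leq i\leq n_{k+1}$, the number $\sqrt3\,\Delta_i$ is almost surely within $o(\sqrt i)$ of the interval with endpoints $\sqrt{i/n_k}\,B_{n_k}$ and $\sqrt{i/n_{k+1}}\,B_{n_{k+1}}$. Both square roots are $1+O(1/k)$.

Let $\widetilde B^n_t=B_{nt}/\sqrt n$, which has the law of $B$, and fix $K$ and $k_0$. The times $t\leq n_{k_0}/n$ contribute $o(1)$ to both $B^n$ and $\widetilde B^n$. Therefore, almost surely as $n\to\infty$,
$$
\sup_{t\leq K}|B^n_t-\widetilde B^n_t|\leq o(1)+\frac C{k_0}\sup_{t\leq K+1}|\widetilde B^n_t|+\sup_{\substack{s,t\leq K+1\\|s-t|\leq C_Kn^{-1/3}}}|\widetilde B^n_s-\widetilde B^n_t|.
$$
Letting $n$ and then $k_0$ tend to infinity, we see that the left-hand side tends to $0$ in probability. Hence $B^n$ converges in distribution to $B$.
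\end{proof}

\end{document}
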